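# An Exact Formula for the Maximal Marginal Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the Nyström method require a number of centers proportional to the maximal marginal degrees of freedom $\mathcal N_\infty(\lambda)$, the largest ridge leverage on the design space. Dommel bounded this quantity by means of the first $m$ Legendre polynomials, which leads to the sum $\sum_{n<m}(2n+1)$. We ask whether an identity stands behind this bound.

For the Gaussian kernel on a cube with uniform design, and for products of univariate Matérn or inverse multiquadric kernels, we prove that the leverage is maximal exactly at the vertices, in every dimension and for every $\lambda$. On an interval this gives $\mathcal N_\infty=\sum_n(2n+1)\theta_n$, where the numbers $\theta_n\in[0,1)$ are given by explicit ratios of determinants. For radial kernels with monotone spectral density on a ball of any dimension, an analogous series equals the leverage on the boundary. It is asymptotic to $\mathcal N_\infty$ whenever $\mathcal N_\infty$ outgrows the effective dimension. Finally, on an interval the function $\mathcal N_\infty$ determines such a kernel uniquely.

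## 1 Introduction

Kernel ridge regression becomes affordable on large samples when the kernel matrix is replaced by a low rank approximation. For the Nyström method with uniformly drawn centers, Bach [3] and Rudi, Camoriano and Rosasco [15] showed that the accuracy is preserved once the rank exceeds, up to a logarithm, the *maximal marginal degrees of freedom*

$$\mathcal N_\infty(\lambda)=\sup_{x\in\mathcal X}\mathcal N_x(\lambda),\qquad \mathcal N_x(\lambda)=\langle k_x,(\lambda+L_k)^{-1}k_x\rangle_k .$$

The mean of the leverage $\mathcal N_x$ is the effective dimension $\mathcal N$, which depends only on the eigenvalues of the integral operator $L_k$. Its maximum also involves the eigenfunctions and is much less accessible.

The available results are estimates and asymptotics. Pauwels, Bach and Vert [13] find the behavior of $\mathcal N_x$ as $\lambda\to0$ at interior points for kernels of Sobolev type, and leave the boundary open. On an interval, Avron et al. [2] bound $\mathcal N_x$ in terms of $\mathcal N$ and the distance to the endpoints. Janz, Akhavan and Tsybakov [11] determine the worst-case orders of the effective dimension and the information gain. Bånkestad, Jarl and Sjölund [5] describe an inflation of the closely related posterior variance near the boundary. An exact expression is classical for the endpoint of a half-line (Yovits and Jackson [21]), where there is no second boundary point.

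Our starting point is the paper of Dommel [8], who proves $\mathcal N_\infty(\lambda)\le C\ln(1/\lambda)^{2d}$ for analytic radial kernels on the cube. His proof writes $\mathcal N_x$ as a minimum over weight functions and inserts a weight built from $m$ Legendre polynomials. The squared norm of this weight is largest at the endpoints, where it equals $\sum_{n<m}(2n+1)=m^2$. Since the weight ignores the kernel, the endpoints and the Legendre sum could both be artifacts of the method. *Do they belong to $\mathcal N_\infty$ itself?*

We show that they do. For the Gaussian, Matérn and inverse multiquadric kernels on an interval with uniform design, every $\lambda>0$ satisfies

$$\mathcal N_\infty(\lambda)=\sum_{n=0}^\infty(2n+1)\,\theta_n,\qquad \theta_n=1-\frac{\tau_{n+1}^2}{\tau_n\tau_{n+2}}\in[0,1). \tag{1.1}$$

Here $\tau_n$ is the determinant of $I+\lambda^{-1}L_k$ compressed to the Legendre polynomials of degrees $n,n+2,n+4,\dots$. The proof first locates the maximum and then evaluates it. The first step extends to cubes and the second to balls, both in arbitrary dimension. We also prove a converse: the function $\lambda\mapsto\mathcal N_\infty(\lambda)$ determines the kernel. To our knowledge, these three statements are new.

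Several ingredients are borrowed. Splitting an interval and rescaling its parts is used by Erdélyi [9] for exponential sums, and comparison by homotheties by Ditzian and Prymak [7] for polynomials. The $\tau_n$ are Bessel kernel determinants (cf. Ruzza [16]). The recursion in Lemma 5.2 is a form of a Toda-type equation for such determinants that is known in gauge theory [4, 6], and we prove it only to cover nonsmooth spectral densities. Lemma 5.5 adapts results of Trench [18] on Toeplitz matrices. Formula (5.7) is familiar for prolate spheroidal functions [20].

**Outline of the paper.** Section 2 fixes the notation. Section 3 states the results and a consequence for the Nyström method. Section 4 summarizes them and lists what remains open. All proofs are in Section 5.

## 2 Preliminaries and notation

Let $k(x,y)=\kappa(x-y)$, where $\kappa\colon\mathbb R^d\to\mathbb R$ is continuous and positive definite with $\kappa(0)>0$. We write $\mathcal H_k$ for the reproducing kernel Hilbert space and $k_x=k(\cdot,x)$. The design measure $P$ is a probability measure with compact support $\mathcal X$, and $L_kw=\int w(y)k_y\,dP(y)$.

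Denote by $\mu_1\ge\mu_2\ge\dots$ the positive eigenvalues of $L_k$ and by $\varphi_j$ real eigenfunctions, orthonormal in $L^2(P)$. By Mercer's theorem,

$$\mathcal N_x(\lambda)=\sum_j\frac{\mu_j}{\lambda+\mu_j}\varphi_j(x)^2,\qquad x\in\mathcal X. \tag{2.1}$$

The *effective dimension* and the *information gain* are

$$\mathcal N(\lambda)=\sum_j\frac{\mu_j}{\lambda+\mu_j},\qquad \gamma(\lambda)=\ln\det(I+\lambda^{-1}L_k).$$

The leverage has two variational descriptions (cf. [13] and [8], respectively):

$$\mathcal N_x=\max_{f\in\mathcal H_k}\Big\{2f(x)-\int f^2dP-\lambda\|f\|_k^2\Big\}=\min_{w\in L^2(P)}\Big\{\int w^2dP+\lambda^{-1}\|L_kw-k_x\|_k^2\Big\}. \tag{2.2}$$

The maximizer satisfies $f(x)=\mathcal N_x>0$. These formulas make sense for every finite measure $P$, and we write $\mathcal N_x[k,P]$ when $\lambda$ is fixed and the kernel or the measure varies. The following properties can be read off from (2.2).

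- **(P1)** $\mathcal N_x[k,P]$ is convex and nonincreasing in $P$.
- **(P2)** $\mathcal N_x[k,P]\le\mathcal N_x[\tilde k,P]$ if $\tilde k-k$ is positive definite.
- **(P3)** $\mathcal N_x[k/c,cP]=c^{-1}\mathcal N_x[k,P]$ for $c>0$.
- **(P4)** $\mathcal N_{\Psi(x)}[k,\Psi_\#P]=\mathcal N_x[k(\Psi\cdot,\Psi\cdot),P]$ for affine bijections $\Psi$, where $\Psi_\#P$ is the image measure.

Suppose that kernel and design both factor over the coordinates $(x_1,z)$, and let $(\nu_j,\psi_j)$ be the eigenpairs of the second factor. Then (2.1) gives

$$\mathcal N_{(x_1,z)}(\lambda)=\sum_j\psi_j(z)^2\,\mathcal N^{(1)}_{x_1}(\lambda/\nu_j), \tag{2.3}$$

where $\mathcal N^{(1)}$ is the leverage of the first factor.

## 3 Main results

We use two assumptions, neither of which requires smoothness.

**Assumption A.** It holds that $\kappa(u)=\int_{\mathbb R^d}e^{i\omega\cdot u}S(|\omega|)\,d\omega$ with a nonincreasing function $S\colon(0,\infty)\to[0,\infty)$.

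**Assumption B.** It holds that $\kappa(u)=\prod_{i=1}^d\kappa_i(u_i)$, where each $\kappa_i$ is real, positive definite and nonconstant with $\kappa_i(0)=1$. Each $\kappa_i$ is also *self-decomposable*: for every $t\in(0,1)$ there is a real continuous positive definite function $\rho$ with $\kappa_i(u)=\kappa_i(tu)\rho(u)$.

Assumption A holds for all mixtures of the Gaussians $e^{-a|u|^2}$, $a>0$. This includes the radial Gaussian, inverse multiquadric and Matérn kernels.

Admissible factors in Assumption B are $e^{-|u|^\alpha}$ for $0<\alpha\le2$, $(1+u^2)^{-\beta}$ for $\beta>0$, and all univariate Matérn kernels, with arbitrary length scales. Indeed, their spectral distributions are stable laws, differences of gamma variables and Student laws, all of which are self-decomposable [10, 17]. The radial Gaussian kernel satisfies both assumptions. For $d=1$, Assumption B implies Assumption A, because nondegenerate self-decomposable laws are absolutely continuous and unimodal [17].

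The first result locates the maximum.

**Theorem 3.1 (Location of the maximum).** *Let $\mathcal X=[-1,1]^d$ and $\lambda>0$.*

*(i) If $P$ is uniform and Assumption B holds, then $\mathcal N_x(\lambda)=\mathcal N_\infty(\lambda)$ if and only if $x$ is a vertex.*

*(ii) If $k$ is Gaussian and $P$ has a density $\prod_ip_i(x_i)$ whose factors are unimodal and bounded away from zero, then the maximum is attained at some vertex.*

**Remark 3.2.** By rescaling, the theorem holds on every box. Smoothness cannot replace Assumption B. For $\kappa(u)=\cos au$ with $a=3\pi/4$ and the uniform design on $[-1,1]$,

$$\mathcal N_x=\frac{\cos^2ax}{\lambda+\frac12-\frac1{3\pi}}+\frac{\sin^2ax}{\lambda+\frac12+\frac1{3\pi}},$$

which is maximal only at $x=0$.

Under Assumption A, an approximate version holds on all convex domains.

**Proposition 3.3.** *Let $P$ be uniform on a convex body $\mathcal X\subset\mathbb R^d$ and let Assumption A hold. Then*

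$$\mathcal N_\infty^{1/d}\le\max_{y\in\partial\mathcal X}\mathcal N_y^{1/d}+\min_{z\in\mathcal X}\mathcal N_z^{1/d}.$$

To state the exact formula, let $J_\nu$ be the Bessel function and put

$$b_n=\sqrt{1+2n/d},\qquad e_n(s)=b_n\,\Gamma(\tfrac d2+1)\,(2/s)^{d/2}J_{n+d/2}(s).$$

For $n\ge0$ define the Fredholm determinant

$$\tau_n=\det\Big(\delta_{pq}+\lambda^{-1}\int_{\mathbb R^d}e_p(|\omega|)\,e_q(|\omega|)\,S(|\omega|)\,d\omega\Big)_{p,q\in\{n,n+2,\dots\}}$$

and the numbers

$$\theta_n=1-\frac{\tau_{n+1}^2}{\tau_n\tau_{n+2}},\qquad h_n=\Big(1+\frac{2n}d\Big)\binom{n+d-1}{n}.$$

For $d=1$ we have $h_n=2n+1$. Moreover, $i^pe_p$ is then the Fourier transform of the $p$-th orthonormal Legendre polynomial, so $\tau_n$ is the determinant described after (1.1). For $d\ge2$, the proof shows that $\tau_n$ is the determinant of $I+\lambda^{-1}L_k$ on the functions $f(|x|)Y(x/|x|)$ on the unit ball, where $Y$ is a fixed spherical harmonic of degree $n$.

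**Theorem 3.4 (Exact formula).** *Let $P$ be uniform on the unit ball of $\mathbb R^d$, $d\ge1$, and let Assumption A hold. Write $\mathcal N_\partial$ for the common value of $\mathcal N_x$ on $|x|=1$. For every $\lambda>0$ we have $0\le\theta_n<1$ and*

$$\mathcal N_\partial(\lambda)=\sum_{n=0}^\infty h_n\,\theta_n,\qquad\gamma(\lambda)=\sum_{n=0}^\infty h_n\ln\frac1{1-\theta_n}. \tag{3.1}$$

*Moreover, $\mathcal N_\partial\le\mathcal N_\infty\le2^d\mathcal N_\partial$, and $\mathcal N_\infty/\mathcal N_\partial\to1$ along every sequence of parameters $\lambda$ for which $\mathcal N/\mathcal N_\infty\to0$. If $d=1$ and Assumption B holds, then $\mathcal N_\infty=\mathcal N_\partial$, which is (1.1).*

For $d\ge2$, the first series in (3.1) expresses a pointwise quantity through eigenvalues alone, sorted by angular degree.

**Remark 3.5.** Assumption A alone does not force $\mathcal N_\infty=\mathcal N_\partial$. Let $d=3$ and $\kappa=1+\varepsilon\kappa_c$, where $\kappa_c$ has $S=\mathbf 1_{(0,c]}$. For $\varepsilon=0$ the optimal weight in (2.2) is the constant $1/(1+\lambda)$. Hence, for $|x|=1$,

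$$\mathcal N_0-\mathcal N_x=\frac{2\varepsilon\,(F(x)-F(0))}{\lambda(1+\lambda)}+O(\varepsilon^2),\qquad F(x)=\int\kappa_c(x-y)\,dP(y).$$

With the sine integral $\operatorname{Si}$, one computes

$$F(0)=12\pi(\operatorname{Si}(c)-\sin c),\qquad F(x)=12\pi\big(\tfrac12\operatorname{Si}(2c)-c^{-1}\sin^2c\big).$$

Along $c=2\pi j+\pi/2$, the two brackets tend to $\pi/2-1$ and $\pi/4$. So for large $j$ and small $\varepsilon$ the center has larger leverage than the boundary. Replacing the constant $1$ by a sufficiently wide Gaussian preserves this and gives a kernel satisfying Assumption A. The mechanism is the Pinsky phenomenon of Fourier analysis [14].

The Nyström guarantee [15, Theorem 1] requires

$$m\ge\big(67\vee5\,\mathcal N_\infty(\lambda)\big)\ln\frac{12\,\kappa(0)}{\lambda\delta}$$

centers for confidence $1-\delta$. Comparing the two series in (3.1) allows this condition to be checked from the eigenvalues, with no constant depending on the kernel.

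**Proposition 3.6 (Bounds for the Nyström method).** *In the setting of Theorem 3.4 we have $\mathcal N_\partial\le\gamma$ and $\mathcal N_\infty\le2^d\gamma$. In the setting of Theorem 3.1(i),*

$$\mathcal N_\infty(\lambda)\le\frac1{(d-1)!}\int_\lambda^\infty\mathcal N(t)\,\ln(t/\lambda)^{d-1}\,\frac{dt}t. \tag{3.2}$$

The constant in (3.2) is optimal, since both sides are asymptotic to $1/\lambda$ as $\lambda\to\infty$. A bound $\mathcal N(t)\le Qt^{-a}$ for all $t>0$ yields $\mathcal N_\infty(\lambda)\le a^{-d}Q\lambda^{-a}$, with the same exponent. A bound $\mathcal N(t)=O(\ln(1/t)^d)$ recovers the rate in [8].

The last result shows that passing from the kernel to the scalar function $\mathcal N_\infty$ loses no information. It is an analogue of the Borg–Marchenko uniqueness theorem for Sturm–Liouville operators.

**Theorem 3.7 ($\mathcal N_\infty$ determines the kernel).** *Let $\kappa$ and $\tilde\kappa$ be univariate functions satisfying Assumption A. Consider the kernels $\prod_i\kappa(x_i-y_i)$ and $\prod_i\tilde\kappa(x_i-y_i)$ on $[-1,1]^d$, $d\ge1$, with uniform design. If their maximal marginal degrees of freedom agree along a sequence $\lambda\to\infty$, then $\kappa=\tilde\kappa$ on $[-2,2]$. The two kernels therefore coincide on the cube.*

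Some assumption is needed here: on $[-1,1]$, both $\cos\pi u$ and $\cos2\pi u$ give $\mathcal N_x(\lambda)=1/(\lambda+\frac12)$ for all $x$.

## 4 Summary and future research

The endpoints and the Legendre sum in Dommel's estimate are features of $\mathcal N_\infty$ itself. For self-decomposable product kernels the maximum sits at the vertices. On an interval its value is the Legendre sum with the sharp cutoff replaced by the numbers $\theta_n$, and as a function of $\lambda$ it identifies the kernel.

Three questions remain open, all for $d\ge2$. First, we do not know whether Theorem 3.1 holds for the radial Matérn and inverse multiquadric kernels, which are not products. For them we have only Proposition 3.3. Second, we do not know whether $\mathcal N_\infty=\mathcal N_\partial$ holds exactly on the ball for the Gaussian kernel. By Remark 3.5, a proof would have to use more than Assumption A. Third, Theorem 3.7 is open for general radial kernels.

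## 5 Proofs

We first locate the maximum by comparing the design with rescaled copies of itself. We then split the problem on the ball into Bessel operators and sum a recursion between them. The last subsection recovers the kernel.

### 5.1 The location of the maximum

**Lemma 5.1.** *Let $d=1$, let Assumption B hold, and let $P$ be uniform on $[-1,1]$. For $0<t<1$ put $k^t(x,y)=\kappa(t(x-y))$. Then $\mathcal N_1[k^t,P]<\mathcal N_1[k,P]$.*

*Proof.* Write $\kappa(u)=\kappa(tu)\rho(u)$, so that $\rho(0)=1$. The set $\{u:|\rho(u)|=1\}$ is a closed subgroup of $\mathbb R$. It is not all of $\mathbb R$, since otherwise $|\kappa(u)|=|\kappa(t^nu)|\to1$ and $\kappa$ would be constant. Hence $|\rho|<1$ in a punctured neighborhood of $0$.

Let $f$ be the maximizer in (2.2) for $k^t$ at the point $1$, and set $g=f\,\rho(\cdot-1)$. The function $\rho(\cdot-1)$ has norm one in the Hilbert space of the kernel $\rho(x-y)$. Aronszajn's theorem on products of kernels [1] therefore gives $\|g\|_k\le\|f\|_{k^t}$. Moreover, $g(1)=f(1)>0$ and $\int g^2dP<\int f^2dP$. Inserting $g$ into (2.2) for $k$ proves the claim. ∎

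*Proof of Theorem 3.1.* (i) Let $d=1$, $x\in(-1,1)$ and $t=(1+x)/2$. The maps

$$\Psi^-(u)=x+t(u-1),\qquad\Psi^+(u)=x-(1-t)(u-1)$$

send $[-1,1]$ onto $[-1,x]$ and $[x,1]$, respectively, and both send $1$ to $x$. Thus $P=t\Psi^-_\#P+(1-t)\Psi^+_\#P$. By (P1), (P4) and Lemma 5.1,

$$\mathcal N_x[k,P]\le t\,\mathcal N_1[k^t,P]+(1-t)\,\mathcal N_1[k^{1-t},P]<\mathcal N_1[k,P].$$

This holds for every $\lambda$. In dimension $d$, formula (2.3) now shows that moving any interior coordinate to an endpoint strictly increases the leverage. All vertices have the same leverage by symmetry.

(ii) Let $d=1$ and $\kappa(u)=e^{-u^2/(2\sigma^2)}$. Put $g(x)=\mathcal N_x$ and $D_n(y)=\det(k(y_i,y_j))_{i,j\le n}$. Fredholm's formula for the resolvent reads

$$e^{\gamma}g(x)=\sum_{n\ge1}\frac{\lambda^{-n}}{(n-1)!}\int D_n(x,y_2,\dots,y_n)\,dP^{n-1}.$$

By Hadamard's inequality we may differentiate termwise. As $D_n$ is symmetric,

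$$e^{\gamma}\int_t^1g'\,dP=\sum_{n\ge1}\frac{\lambda^{-n}}{n!}\int\sum_{i:\,y_i>t}\partial_iD_n(y)\,dP^n. \tag{5.1}$$

For distinct $y_i$, the Karlin–McGregor formula [12] identifies $D_n(y)$ with the probability that the paths $y_i+B_i$ do not meet, where the $B_i$ are independent Brownian bridges from $0$ to $0$ on $[0,\sigma^2]$. Shifting all $y_i>t$ to the right by a common amount can only enlarge this event. So (5.1) is nonnegative for every $t$.

If $x$ lies to the right of a mode of $p$, then $1/p$ is nondecreasing on $[x,1]$, and

$$g(1)-g(x)=\int_0^\infty\Big(\int_{\{y\in[x,1]:\ 1/p(y)>a\}}g'\,dP\Big)da\ge0,$$

because each inner domain is empty or an interval ending at $1$. By reflection, $g(x)\le g(-1)$ to the left of the mode, and the mode itself is covered by continuity. The dominating endpoint does not depend on $\lambda$, so (2.3) gives the result in dimension $d$. ∎

*Proof of Proposition 3.3.* Let $x=(1-t)z+ty$ with $y,z\in\mathcal X$ and $0<t<1$, and put $\Psi(u)=(1-t)z+tu$. Convexity gives $P\ge t^d\Psi_\#P$. The kernel $k(\Psi\cdot,\Psi\cdot)$ has spectral density $t^{-d}S(|\omega|/t)\le t^{-d}S(|\omega|)$. Properties (P1)–(P4) yield

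$$\mathcal N_x[k,P]\le\mathcal N_y[t^{-d}k,t^dP]=t^{-d}\mathcal N_y[k,P].$$

Thus $t\,\mathcal N_x^{1/d}\le\mathcal N_y^{1/d}$, and likewise $(1-t)\,\mathcal N_x^{1/d}\le\mathcal N_z^{1/d}$. Adding gives $\mathcal N_x^{1/d}\le\mathcal N_y^{1/d}+\mathcal N_z^{1/d}$, which is trivial for $t\in\{0,1\}$. Every $x$ lies on a segment from a minimizer $z$ to a boundary point $y$. ∎

### 5.2 The Bessel operators

In this subsection and the next we work in the setting of Theorem 3.4. Define the bounded continuous functions

$$u_n=e_n/b_n,\qquad v_n(s)=\Gamma(\tfrac d2)\,(2/s)^{d/2-1}J_{n+d/2-1}(s).$$

The recurrence $J_{\nu-1}+J_{\nu+1}=(2\nu/s)J_\nu$ gives

$$v_{n+1}=\frac sd\,u_n,\qquad v_n+v_{n+2}=b_n^2u_n,\qquad u_n+u_{n+2}=\frac ds\,b_{n+1}^2u_{n+1}. \tag{5.2}$$

We shall use the classical expansion

$$T_n(s,t):=d\int_0^1v_n(rs)v_n(rt)\,r^{d-1}dr=\sum_{p\in\{n,n+2,\dots\}}e_p(s)e_p(t). \tag{5.3}$$

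To check it, note that Lommel's integral [19, §5.11] gives

$$(s^2-t^2)\,T_n(s,t)=s^2u_n(s)v_n(t)-t^2v_n(s)u_n(t).$$

Then (5.2) gives $T_n(s,t)-T_{n+2}(s,t)=e_n(s)e_n(t)$, and $T_n\to0$ pointwise as $n\to\infty$.

Let $Y_{\ell a}$, $a=1,\dots,m_\ell$, be real spherical harmonics of degree $\ell$, orthonormal for the uniform distribution on the sphere. Their numbers satisfy

$$\sum_\ell m_\ell z^\ell=\frac{1-z^2}{(1-z)^d}. \tag{5.4}$$

For unit vectors $y,\eta$, the plane wave expansion reads

$$e^{is\,y\cdot\eta}=\sum_\ell i^\ell v_\ell(s)\sum_aY_{\ell a}(y)Y_{\ell a}(\eta).$$

Both formulas include $d=1$, where $v_0=\cos$, $v_1=\sin$ and $m_\ell=0$ for $\ell\ge2$. Parseval's identity gives $|v_0|,|v_1|\le1$, so (5.3) implies $T_n(s,s)\le1$ for all $n$.

Let $G$ be the Hilbert space of functions on $(0,\infty)$ with norm

$$\|f\|^2=\lambda^{-1}\int_{\mathbb R^d}|f(|\omega|)|^2S(|\omega|)\,d\omega .$$

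We regard $T_n$ as a nonnegative trace class operator on $G$. By (5.3), $\tau_n=\det(I+T_n)$. Put

$$R_n=\langle v_n,(I+T_n)^{-1}v_n\rangle .$$

In $L^2(\lambda^{-1}S(|\omega|)\,d\omega)$, the functions $\chi_x(\omega)=e^{i\omega\cdot x}$ have inner products $k(x,y)/\lambda$. With $C=\int\chi_y\otimes\chi_y\,dP(y)$, it follows that $\mathcal N_x=\langle\chi_x,(I+C)^{-1}\chi_x\rangle$ and $\gamma=\ln\det(I+C)$. By the plane wave expansion, $C$ acts as $T_\ell$ on each subspace $G\otimes Y_{\ell a}$. Since $\sum_aY_{\ell a}(y)^2=m_\ell$, we obtain

$$\mathcal N_\partial=\sum_\ell m_\ell R_\ell,\qquad\gamma=\sum_\ell m_\ell\ln\tau_\ell. \tag{5.5}$$

**Lemma 5.2.** *For all $n\ge0$ it holds that $R_n-R_{n+2}=b_n^2\theta_n$.*

*Proof.* Put $A=(I+T_{n+2})^{-1}$, $\alpha=\langle e_n,Ae_n\rangle$, $\beta=\langle e_n,Av_{n+2}\rangle$ and $b=b_n$. We have $T_n=T_{n+2}+e_n\otimes e_n$ and $v_n=be_n-v_{n+2}$. Hence $\tau_n=(1+\alpha)\tau_{n+2}$, and the Sherman–Morrison formula gives

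$$R_n-R_{n+2}=b^2\alpha-2b\beta-\frac{(b\alpha-\beta)^2}{1+\alpha}=b^2\Big(1-\frac{(1+\beta/b)^2}{1+\alpha}\Big).$$

It remains to show that $\tau_{n+1}=(1+\beta/b)\tau_{n+2}$. By (5.2) and (5.3),

$$\frac ts\,T_{n+1}(s,t)=\sum_{p\in\{n,n+2,\dots\}}\big(u_p(s)+u_{p+2}(s)\big)v_{p+2}(t)=u_n(s)v_{n+2}(t)+T_{n+2}(s,t).$$

Both $T_{n+1}$ and $T_{n+2}+u_n\otimes v_{n+2}$ are sums of rank one operators that converge pointwise and in trace norm. Their determinants are therefore given by the Fredholm series of their kernels. The factor $t/s$ cancels in every finite determinant of this series. Thus

$$\tau_{n+1}=\det(I+T_{n+2}+u_n\otimes v_{n+2})=\tau_{n+2}\,(1+\beta/b).\qquad∎$$

**Lemma 5.3.** *It holds that $0\le\theta_n<1$. Moreover, $R_n\to0$ and $\ln\tau_n\to0$ as $n\to\infty$.*

*Proof.* Clearly $\theta_n<1$. For $a>0$ put $e_p^a(s)=a^{d/2}e_p(as)$ and

$$T_n^a=d\int_0^av_n(r\,\cdot)\otimes v_n(r\,\cdot)\,r^{d-1}dr=\sum_{p\in\{n,n+2,\dots\}}e_p^a\otimes e_p^a .$$

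This family is continuously differentiable in trace norm. Jacobi's formula shows that the derivative of $\ln\det(I+T_n^a)$ at $a=1$ is $d\cdot R_n$. On the other hand,

$$\frac{\det(I+T_n^a)}{\det(I+T_{n+2}^a)}=1+\langle e_n^a,(I+T_{n+2}^a)^{-1}e_n^a\rangle=1+\inf_c\Big\{\sum_pc_p^2+\Big\|e_n^a-\sum_pc_pe_p^a\Big\|^2\Big\},$$

where $c$ runs over finitely supported sequences indexed by $n+2,n+4,\dots$. After a change of variables, the squared norm equals

$$\lambda^{-1}\int\Big(e_n-\sum_pc_pe_p\Big)^2(|\omega|)\;S(|\omega|/a)\,d\omega .$$

This is nondecreasing in $a$ by Assumption A, and so is the ratio of determinants. Hence $R_n\ge R_{n+2}$, and Lemma 5.2 gives $\theta_n\ge0$.

Next, $0\le\ln\tau_n\le\operatorname{tr}T_n\to0$ by dominated convergence. Finally, since $S$ is nonincreasing, $S(|\omega|)\,d\omega$ is a mixture of uniform distributions on centered balls, with a finite mixing measure $\xi$ on the radii. By (5.3),

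$$0\le R_n\le\|v_n\|^2=\lambda^{-1}\int T_n(c,c)\,\xi(dc)\to0.\qquad∎$$

### 5.3 Proof of the exact formula

*Proof of Theorem 3.4.* The number $\eta_n=-\ln(1-\theta_n)\ge0$ is the second difference $\ln\tau_n-2\ln\tau_{n+1}+\ln\tau_{n+2}$. Telescoping and Lemmas 5.2 and 5.3 give

$$R_\ell=\sum_{n\in\{\ell,\ell+2,\dots\}}b_n^2\theta_n,\qquad\ln\tau_\ell=\sum_{n\ge\ell}(n-\ell+1)\,\eta_n .$$

We insert these into (5.5) and reorder, which is allowed because all terms are nonnegative. By (5.4), the coefficient of $\theta_n$ in $\mathcal N_\partial$ is

$$b_n^2\,[z^n]\,(1-z)^{-d}=h_n,$$

and the coefficient of $\eta_n$ in $\gamma$ is

$$[z^n]\,\frac{1+z}{(1-z)^{d+1}}=[z^n]\Big(1+\frac2d\,z\,\partial_z\Big)(1-z)^{-d}=h_n .$$

This proves (3.1). The comparisons with $\mathcal N_\infty$ follow from Proposition 3.3, since $\min_z\mathcal N_z$ is at most $\mathcal N_\partial$ and at most $\mathcal N$. The last statement follows from Theorem 3.1(i). ∎

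*Proof of Proposition 3.6.* The bounds on the ball follow from $\theta\le-\ln(1-\theta)$.

For the cube, let $\Lambda_0(s)=s/(1+s)$ and $\Lambda_{m+1}(s)=\int_0^s\Lambda_m(t)\,dt/t$, so that $\Lambda_1(s)=\ln(1+s)$. The eigenpairs of each univariate factor satisfy

$$\sum_j\varphi_j(1)^2\Lambda_m(\mu_js)\le\sum_j\Lambda_{m+1}(\mu_js),\qquad s>0.$$

For $m=0$ this is $\mathcal N_\partial\le\gamma$ at $\lambda=1/s$. For larger $m$ it follows by repeated integration against $ds/s$.

By Theorem 3.1, $\mathcal N_\infty$ is the series (2.1) at $x=(1,\dots,1)$. Applying the inequality in one coordinate after another, with $m=0,\dots,d-1$, gives $\mathcal N_\infty\le\sum_\mu\Lambda_d(\mu/\lambda)$, where $\mu$ runs over the eigenvalues on the cube. Cauchy's formula for repeated integrals turns this sum into the right side of (3.2). ∎

### 5.4 Recovering the kernel

After rescaling, we take $P$ to be Lebesgue measure on $[0,1]$. Let $\kappa$ be univariate and satisfy Assumption A, and write $L=L_k$.

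**Lemma 5.4.** *For all sufficiently large $\lambda$ it holds that $\mathcal N_\infty(\lambda)=\mathcal N_0(\lambda)$.*

*Proof.* For $\lambda>\kappa(0)$, the Neumann series reads

$$\mathcal N_x=\frac{\kappa(0)}\lambda+\sum_{m\ge1}\frac{(-1)^m}{\lambda^{m+1}}\int_{[-x,1-x]^m}\kappa(y_1)\kappa(y_2-y_1)\cdots\kappa(y_m-y_{m-1})\kappa(y_m)\,dy .$$

The $m$-th integral is continuously differentiable in $x$, with derivative at most $2m\,\kappa(0)^{m+1}$ in modulus. With $H(x)=\int_0^x\kappa^2$, we conclude that, as $\lambda\to\infty$,

$$\lambda^2(\mathcal N_0-\mathcal N_x)\to H(x)+H(1-x)-H(1)\quad\text{in }C^1[0,1].$$

The spectral density of $\kappa^2$ is a convolution of even unimodal functions, and hence even and unimodal. So $H(x)/x$ is a mixture of the functions $\operatorname{Si}(cx)/(cx)$ with $c>0$. These are strictly decreasing because $\operatorname{Si}(u)>\sin u$ for $u>0$. (Compare derivatives for $u\le\pi$, and use $\operatorname{Si}(u)\ge\operatorname{Si}(2\pi)>1$ beyond.)

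Thus $H(x)>xH(1)$ on $(0,1)$, and the limit is positive there. Its derivative at $0$ is $\kappa(0)^2-\kappa(1)^2>0$. Convergence in $C^1$ and symmetry about $1/2$ give the claim. ∎

With $\hat f(\omega)=\int_0^1f(y)e^{-i\omega y}dy$ we have $\langle Lf,g\rangle=\int S(|\omega|)\hat f\,\overline{\hat g}\,d\omega$. Since $\hat f$ is entire, $L$ is injective, and the $\varphi_j$ form a basis of $L^2[0,1]$. Monotonicity gives $sS(s)\le\kappa(0)/2$, so $L$ maps $L^2$ boundedly into the Sobolev space $H^1$. For $f\in H^1$, differentiating $Lf(x)=\int_{x-1}^x\kappa(u)f(x-u)\,du$ yields

$$(Lf)'=Lf'+f(0)\,k_0-f(1)\,k_1. \tag{5.6}$$

**Lemma 5.5.** *Every eigenvalue $\mu_j$ is simple, and $\varphi_j(0)\ne0$. Moreover, $\varphi_j(1-x)=\epsilon_j\varphi_j(x)$ with signs $\epsilon_j$ that do not depend on $\kappa$.*

*Proof.* Let $\mu$ be an eigenvalue. Choose $c\ge0$ such that $2\pi S\ge\mu$ on $(0,c)$ and $2\pi S\le\mu$ on $(c,\infty)$. If $\mu$ were multiple, there would be a complex eigenfunction $\varphi\neq0$ with $\hat\varphi(c)=0$. The function

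$$\psi(x)=\varphi(x)+2ic\int_0^xe^{ic(x-y)}\varphi(y)\,dy,\qquad x\in[0,1],$$

then has $\hat\psi(\omega)=\hat\varphi(\omega)(\omega+c)/(\omega-c)$. Therefore

$$0=2\pi\langle L\varphi-\mu\varphi,\psi\rangle=\int\big(2\pi S(|\omega|)-\mu\big)\,\frac{\omega+c}{\omega-c}\,|\hat\varphi(\omega)|^2d\omega .$$

The integrand is nonpositive, and it is negative for almost all large $\omega$. This contradiction proves simplicity.

As $L$ commutes with the reflection $x\mapsto1-x$, each $\varphi_j$ is even or odd about $1/2$. If $\varphi_j(0)=0$, then also $\varphi_j(1)=0$. By (5.6), $\varphi_j'\ne0$ would then be an eigenfunction for $\mu_j$ of the opposite parity, which is impossible.

Finally, the kernels $(1-t)\kappa+t\tilde\kappa$, $0\le t\le1$, satisfy Assumption A whenever $\kappa$ and $\tilde\kappa$ do. Along this segment the $j$-th eigenvalue stays positive and simple. Its eigenprojection is therefore continuous in $t$, and its parity is constant. ∎

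*Proof of Theorem 3.7.* We mark the objects belonging to $\tilde\kappa$ with a tilde. The eigenvalues $\nu_j$ in (2.3) are bounded, so Lemma 5.4 shows that the maximum on the cube is attained at the vertices for all large $\lambda$. For such $\lambda$,

$$\mathcal N_\infty(\lambda)=\sum_{m\ge1}(-1)^{m-1}\lambda^{-m}Z_m^d,\qquad Z_m=\sum_j\mu_j^m\varphi_j(0)^2>0,$$

where $(\mu_j,\varphi_j)$ are the univariate eigenpairs. The identity theorem in the variable $1/\lambda$ gives $Z_m=\tilde Z_m$ for all $m$.

The $Z_m$ are the moments of the finite, compactly supported measure $\sum_j\mu_j\varphi_j(0)^2\delta_{\mu_j}$, and they determine it. By Lemma 5.5 and a suitable choice of signs,

$$\mu_j=\tilde\mu_j,\qquad\varphi_j(0)=\tilde\varphi_j(0),\qquad\varphi_j(1)=\tilde\varphi_j(1)\quad\text{for all }j.$$

Applying (5.6) to $\varphi_j$ and pairing with $\varphi_i$ gives

$$(\mu_j-\mu_i)\,\langle\varphi_j',\varphi_i\rangle=\mu_i\big(\varphi_i(0)\varphi_j(0)-\varphi_i(1)\varphi_j(1)\big), \tag{5.7}$$

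while $\langle\varphi_j',\varphi_j\rangle=0$ by parity. So differentiation has the same matrix in both eigenbases. The unitary map $U\colon\varphi_j\mapsto\tilde\varphi_j$ therefore satisfies

$$UL=\tilde LU,\qquad U\big((Lf)'\big)=(\tilde LUf)'.$$

The second identity holds for each $f=\varphi_j$, and hence for all $f\in L^2$ by boundedness.

By Mercer's theorem and the Cauchy–Schwarz inequality, the series

$$K(x,y)=\sum_j\mu_j\varphi_j(x)\tilde\varphi_j(y)$$

converges uniformly. For $f,g\in C_c^\infty(0,1)$, equation (5.6) gives $Lf'=(Lf)'$, so

$$\iint K(x,y)\big(f'(x)g(y)+f(x)g'(y)\big)\,dx\,dy=\big\langle U((Lf)'),g\big\rangle-\big\langle(\tilde LUf)',g\big\rangle=0 .$$

Thus $(\partial_x+\partial_y)K=0$ in the sense of distributions, and the continuous function $K$ is constant along lines parallel to the diagonal. Using the equality of the endpoint values and Mercer's theorem once more, we obtain for all $u\in[0,1]$

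$$\kappa(u)=K(u,0)=K(1,1-u)=\tilde\kappa(u).\qquad∎$$
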